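# Direct Reward Optimisation at Zero Training Loss: Optimal Policies from a Memorising Value Network in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Reward Optimisation (DRO) aligns a policy from one rated response per prompt by fitting a policy network and a value network to a single squared loss. The population loss identifies the optimal policy, but the training loss does not: a wide value network can memorise the data, so every policy attains zero loss. We study which policy training selects. Both networks are in the kernel regime, with Sobolev kernels, and prompts have fixed dimension $d\ge2$. The policy is a realisable tilt of a smooth reference along fixed features, which an unknown logging policy covers. We prove that, for a range of polynomially large value-to-policy learning-rate ratios, the non-convex gradient flow reaches zero loss and the ratio controls regret as a ridge penalty would. Let the policy network, the logger's mean feature and the optimal value have smoothness $\gamma$, $a$ and $b$. If $a+b\ge\gamma d/(2\gamma+d)$, one ratio, independent of $a$ and $b$, gives regret $n^{-2\gamma/(2\gamma+d)}$ up to logarithms. This is the minimax rate for *pairwise* data, and below the threshold no single-trajectory method attains it. We also give an instance where the learned value stays inaccurate, and where a shared network and the pairwise loss are both inconsistent when trained to convergence.

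## 1 Introduction

Most methods for aligning language models compare two responses to one prompt. The comparison cancels the part of the reward that depends only on the prompt. User logs are much larger than comparison datasets, but they usually hold one response per prompt. Richemond et al. (2024) proposed Direct Reward Optimisation (DRO) for such data. DRO learns the prompt term with a value network, trained jointly with the policy. Its authors prove that the population loss has a unique minimiser under a support condition, and they bound the policy error by the value error.

These results leave open why the algorithm should work on a finite log. When prompts do not repeat, a wide value network can fit any residual at all. Every policy is then part of a global minimiser of the training loss, and uniform convergence over the two networks says nothing. The usual case for overfitting is also unavailable, because standard wide networks that interpolate noise are inconsistent in fixed dimension (Rakhlin and Zhai, 2019; Haas et al., 2023).

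The original ablations suggest that the training dynamics matter. Two networks did far better than one, and a faster value learning rate helped slightly. We analyse these dynamics for infinitely wide networks, under the assumptions of Section 2. Our contributions are the following.

- **Training to zero loss is sound.** If the value learning rate exceeds the policy's by a suitable power of $n$, the joint gradient flow converges, and its regret bound improves throughout training (Theorem 1). No penalty, early stopping, sample splitting or model of the logger is used.
- **DRO matches pairwise data whenever any method can.** Above a smoothness threshold it attains the pairwise minimax rate, up to logarithms. Below the threshold that rate is unattainable from single trajectories (Theorem 2).
- **The value network helps without being accurate.** On a two-response instance its error stays bounded away from zero while the policy converges. A shared network and the pairwise loss, trained to convergence, both fail on that instance (Theorem 3).

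## 2 Background

**Single-trajectory setting.** We observe $n$ independent triplets $(x_i,y_i,r_i)$. Prompts $x_i\sim\rho$ lie in $\Omega=[0,1]^d$, and responses $y_i\sim\mu(\cdot|x_i)$ lie in a countable set. The logging policy $\mu$ is unknown. Rewards satisfy $|r_i|\le1$ and have conditional mean $r(x_i,y_i)$. For a positive reference policy $\pi_{\rm ref}$ and $\tau>0$, the KL-regularised optimum $\pi^*$ and its value $V^*$ satisfy
$$r(x,y)=V^*(x)+\tau\log\frac{\pi^*(y|x)}{\pi_{\rm ref}(y|x)}.$$
The regularised objective of a policy $\pi$ falls short of the optimum by
$$\mathrm{Reg}(\pi)=\tau\,\mathbb E_{x\sim\rho}\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi^*(\cdot|x)\big).$$

**Two wide networks.** Fix features $\phi(x,y)\in\mathbb R^p$ with $|\phi|\le1$, and let
$$\Lambda(x,v)=\tau\log\mathbb E_{y\sim\pi_{\rm ref}(\cdot|x)}\,e^{\langle v,\phi(x,y)\rangle/\tau}.$$
The policy network $F:\Omega\to\mathbb R^p$ defines a normalised policy $\pi_F$ by
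$$\tau\log\frac{\pi_F(y|x)}{\pi_{\rm ref}(y|x)}=g_F(x,y):=\langle F(x),\phi(x,y)\rangle-\Lambda(x,F(x)).$$
With a value network $V$, the DRO residuals and training loss are
$$\delta_i=r_i-V(x_i)-g_F(x_i,y_i),\qquad \widehat{\mathcal L}(F,V)=\frac1{2n}\sum_i\delta_i^2 .$$

At infinite width, training is gradient flow in a reproducing kernel Hilbert space (Jacot et al., 2018). We take that flow as our model. The two networks have kernels $k_\pi$ and $k_V$, with spaces $\mathcal H_\pi^p$ and $\mathcal H_V$ and norms $\|\cdot\|_\pi$ and $\|\cdot\|_V$. Starting from $F_0=0$ and $V_0=0$,
$$\dot F=\frac1n\sum_i\delta_i\,k_\pi(x_i,\cdot)\big[\phi(x_i,y_i)-\nabla_v\Lambda(x_i,F(x_i))\big],\qquad \dot V=\frac\kappa n\sum_i\delta_i\,k_V(x_i,\cdot).\tag{1}$$
Here $\kappa$ is the ratio of the value learning rate to the policy learning rate. We do not linearise the softmax, so the loss is non-convex.

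**Assumptions.** Fix $M\ge2$.

- **(A1) Prompts and kernels.** We have $d\ge2$, and $\rho$ has a density between $1/M$ and $M$. The spaces $\mathcal H_V$ and $\mathcal H_\pi$ are norm-equivalent to the Sobolev spaces $H^s(\Omega)$ and $H^\gamma(\Omega)$, with $d/2<s\le3d/4$ and $\gamma\ge s$. Also $k_V(x,x)\le1$.
- **(A2) Policy.** We have $\pi^*=\pi_{F^*}$ with $\|F^*\|_\pi\le M$. The function $\Lambda$ extends smoothly to $\mathbb R^d\times\mathbb R^p$, with each derivative bounded by a polynomial in $|v|$.
- **(A3) Coverage.** $\mathrm{Cov}_{y\sim\mu(\cdot|x)}\,\phi(x,y)\succeq I/M$ for all $x$.
- **(A4) Nuisances.** The mean feature $m(x)=\mathbb E_{y\sim\mu(\cdot|x)}\phi(x,y)$ and the value $V^*$ have Hölder norms $\|m\|_{C^a},\|V^*\|_{C^b}\le M$, where $a,b\ge0$. Here $C^0$ means bounded and measurable.

The Laplace kernel has smoothness $(d+1)/2$, and so does the tangent kernel of a deep ReLU network on a chart of the sphere (Bietti and Bach, 2021; Chen and Xu, 2021). Two ReLU networks therefore satisfy the kernel condition for every $d\ge2$. The condition on $\Lambda$ holds when the derivatives in $x$ of $\phi$ and $\log\pi_{\rm ref}$ are bounded uniformly in $y$. We do not require $\mu$ and $\pi_{\rm ref}$ to have the same support.

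Constants $c,C$ may depend on $d,p,s,\gamma,a,b,\tau,M$, the kernels and $\Lambda$. They do not depend on $n$, $\kappa$ or $t$.

## 3 DRO at zero training loss

### 3.1 The policy selected by training

**Theorem 1.** *Assume (A1)–(A4), and let*
$$\lambda_n=\max\big\{n^{-2\gamma/(2\gamma+d)},\ n^{-2(a+b)/d}\big\}.$$
*There are $C$ and $n_0$ with the following property. Let $n\ge n_0$, $\lambda\in[\lambda_n,1]$ and $\kappa=\lambda n^{2s/d}$. With probability at least $1-1/\log n$, the flow (1) converges to a pair $(F_\infty,V_\infty)$ with $\widehat{\mathcal L}(F_\infty,V_\infty)=0$, and*
$$\mathrm{Reg}(\pi_{F_t})\le(\log n)^C\Big(\lambda+\frac1t\Big)\qquad\text{for all }t\in(0,\infty].$$

**Remarks.** Suppose that
$$a+b\ge\frac{\gamma d}{2\gamma+d}.\tag{2}$$
Then we may take $\lambda=n^{-2\gamma/(2\gamma+d)}$, which involves neither $a$ nor $b$. For two ReLU networks the regret is $n^{-(d+1)/(2d+1)}$ up to logarithms.

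Either nuisance can supply all of the smoothness in (2). With $a=0$, the logger is arbitrary subject to coverage. With $b=0$, the optimal value need not be continuous, let alone belong to $\mathcal H_V$.

**Role of the learning-rate ratio.** The following heuristic is not used in the proof. Let $K=(k_V(x_i,x_j))_{ij}$. If the flow were linear, its limit would minimise $\|F\|_\pi^2+\|V\|_V^2/\kappa$ among zero-loss pairs. Eliminating $V$ leaves
$$\|F\|_\pi^2+\kappa^{-1}(r-g_F)^\top K^{-1}(r-g_F).$$
A typical diagonal entry of $K^{-1}$ has order $n^{2s/d-1}$, so this resembles ridge regression with penalty $\lambda$. Moreover, $K^{-1}$ nearly annihilates smooth functions of the prompt. Memorisation thus compares responses to neighbouring prompts, much as a pairwise loss compares responses to one prompt.

### 3.2 Three estimates

We write $\lesssim$ for inequality up to a factor $(\log n)^C$, and take $n$ large. On the sample, $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, and functions are identified with their vectors of sample values. Set
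$$h=n^{-1/d},\qquad \ell=\lambda^{1/(2\gamma)},\qquad \bar t=t+1/\kappa,\qquad T=n^{d+2},\qquad B=\kappa K/n.$$
For scalar or vector $G$, let $\|G\|_\lambda^2=\|G\|_{L^2}^2+\lambda\|G\|_\pi^2$.

If (2) is strict, we lower $a$ and $b$ until it is an equality. This leaves $\lambda_n$ unchanged, so we may assume $a+b<s$. The condition $\lambda\ge\lambda_n$ gives
$$h^{2s}=\frac\lambda\kappa,\qquad \frac{\ell^{-d}}n\le\lambda,\qquad h^{a+b}\le\sqrt\lambda,\qquad \frac1\kappa\le\frac{\ell^{-2s}}\kappa\le n^{-\omega},\tag{3}$$
where $\omega=2\gamma(2s-d)/(d(2\gamma+d))>0$.

The three lemmas below are proved in Appendix A. The first says that the sample separates the policy from the value.

**Lemma 1.** *On a permutation-invariant event $\mathcal G$ of probability $1-O(n^{-2})$, we have $n^{-d-1}I\preceq B\preceq\kappa I$. On $\mathcal G$, all $F\in\mathcal H_\pi^p$ and $U\in\mathcal H_V$ satisfy $\|F\|_n\lesssim\|F\|_\lambda$ and*
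$$\|F\|_{L^2}^2+\|U\|_{L^2}^2\lesssim\|\langle F,\phi\rangle+U\|_n^2+\lambda\|F\|_\pi^2+h^{2s}\|U\|_V^2.\tag{4}$$

Nearly coincident prompts give $B$ eigenvalues far below $\lambda$. The second lemma shows that a fixed function has little weight on those directions.

**Lemma 2.** *Let $u$ be a fixed bounded function of a triplet, and fix $v\in\mathcal H_V$. Then*
$$\mathbb E\big[1_{\mathcal G}\|B^{-1}u\|_n^2\big]\lesssim\lambda^{-2}\big(\mathbb E(u-v)^2+h^{2s}\|v\|_V^2\big).$$

Put $w_i=r_i-g_{F^*}(x_i,y_i)=V^*(x_i)+\xi_i$, where $\xi_i$ is the reward noise. If the policy were frozen at $\pi^*$, the residual at time $t$ would be $e^{-tB}w$. The third lemma bounds the force that this residual exerts on the policy.

**Lemma 3.** *Let $\Gamma(t)=(\bar t(1+\lambda\bar t))^{-1/2}$, and let $P_t$ be either $e^{-tB}$ or $\bar tBe^{-tB}$. With probability at least $1-1/\log n$, the event $\mathcal G$ holds and, for all $t\le T$, $F\in\mathcal H_\pi^p$ and $G\in\mathcal H_\pi$,*
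$$|\langle\langle F,\phi\rangle,P_tw\rangle_n|\lesssim\Gamma(t)\|F\|_\lambda,\qquad |\langle G,P_tw\rangle_n|\lesssim n^{-\omega/2}\,\Gamma(t)\|G\|_\lambda .$$

### 3.3 Proof of Theorem 1

We work on the event of Lemma 3.

**Step 1: convergence.** Along (1),
$$-\frac{d}{dt}\widehat{\mathcal L}=\|\dot F\|_\pi^2+\frac{\|\dot V\|_V^2}{\kappa}\ge\frac{\|\dot V\|_V^2}{\kappa}=\langle\delta,B\delta\rangle_n .$$
Hence $\|\delta_t\|_n\le\exp(-tn^{-d-1})$. Since $|\nabla_v\Lambda|\le1$, both speeds are at most $C\kappa\|\delta_t\|_n$. The flow therefore exists for all time and converges to zero loss. After time $T$ it moves by at most $n^Ce^{-n}$, so it suffices to treat $t\le T$.

**Step 2: a moving reference.** Let $V^0_t$ solve the value equation in (1) with the policy frozen at $F^*$. Its residual is $\delta^0=e^{-tB}w$. Define
$$D=F-F^*,\qquad U=V-V^0,\qquad Z^2=\|D\|_\pi^2+\|U\|_V^2/\kappa,$$
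$$\Delta=g_F-g_{F^*},\qquad \eta=\Delta+U .$$
On the sample, $\delta=\delta^0-\eta$.

Write $JH=\langle H,\phi-\nabla_v\Lambda(x,F)\rangle$ for the derivative of $g_F$ in direction $H$. For all $H\in\mathcal H_\pi^p$ and $G\in\mathcal H_V$, the flow satisfies
$$\langle\dot F,H\rangle_\pi=\langle JH,\delta^0-\eta\rangle_n,\qquad \langle\dot U,G\rangle_V=-\kappa\langle G,\eta\rangle_n.\tag{5}$$
The nonlinearity enters only through two functions of the prompt,
$$A=\Lambda(x,F)-\Lambda(x,F^*),\qquad q=A-\langle\nabla_v\Lambda(x,F),D\rangle .$$
Indeed, $\Delta=\langle D,\phi\rangle-A$ and $JD=\Delta+q$.

**Step 3: an energy identity.** Let $\Psi=\frac12\|\eta\|_n^2-\langle\Delta,\delta^0\rangle_n$. Using (5), $\dot\Delta=J\dot F$ and $\dot\delta^0=-B\delta^0$, we get
$$\frac d{dt}\frac{Z^2}2=-\|\eta\|_n^2+\langle\Delta+q,\delta^0\rangle_n-\langle q,\eta\rangle_n,$$
$$\dot\Psi=-\|\dot F\|_\pi^2-\|\dot U\|_V^2/\kappa+\langle\Delta,B\delta^0\rangle_n .$$
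The term $\langle q,\eta\rangle_n$ is the source of non-convexity. Because $q$ depends only on the prompt, the motion of the value network controls it. By (5),
$$-\langle q,\eta\rangle_n=\frac{\langle\dot U,q\rangle_V}\kappa\le\frac{\bar t\,\|\dot U\|_V^2}\kappa+\frac{\|q\|_V^2}{4\kappa\bar t}.$$
The energy $\mathcal E=\frac12Z^2+\bar t\,\Psi$ therefore satisfies
$$\dot{\mathcal E}\le-\frac12\|\eta\|_n^2+\langle q,\delta^0\rangle_n+\langle\Delta,\bar tB\delta^0\rangle_n+\frac{\|q\|_V^2}{4\kappa\bar t}.\tag{6}$$

**Step 4: bounding the terms.** Fix a small $\epsilon_0>0$. Let $T^*$ be the largest time in $[0,T]$ up to which $Z\le n^{\epsilon_0}$, and consider $t\le T^*$.

We have $A=\big\langle\int_0^1\nabla_v\Lambda(x,F^*+uD)\,du,\,D\big\rangle$. So $|A|,|q|\le2|D|$ pointwise. If $\epsilon_0$ is small enough, the composition and product estimates (T4) of Appendix A give
$$\|A\|_\pi,\ \|q\|_\pi\le n^{\omega/4}\|D\|_\pi.\tag{7}$$
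Since $\gamma\ge s$, these also bound $\|A\|_V$ and $\|q\|_V$ up to a constant.

Apply (4) to the pair $(D,U-A)$, for which $\langle D,\phi\rangle+U-A=\eta$. With (3) and (7), this gives
$$\|D\|_\lambda+\|U\|_{L^2}\lesssim\|\eta\|_n+\sqrt\lambda\,Z.\tag{8}$$
Lemma 3, (7) and (8) now provide a number $N=(\log n)^C$ such that
$$|\langle q,\delta^0\rangle_n|+|\langle\Delta,\delta^0\rangle_n|+|\langle\Delta,\bar tB\delta^0\rangle_n|\le N\Gamma\big(\|\eta\|_n+\sqrt\lambda Z\big).$$
Both $\Gamma^2$ and $\sqrt\lambda\,\Gamma$ are at most $1/\bar t$. Completing squares in (6) and in the definition of $\mathcal E$ yields
$$\dot{\mathcal E}\le\frac{N^2+NZ+Cn^{-\omega/2}Z^2}{\bar t},\qquad \mathcal E\ge\frac{Z^2+\bar t\|\eta\|_n^2}4-2N^2 .$$

**Step 5: closing the argument.** We have $\mathcal E(0)\le C$ and $\int_0^Tdt/\bar t\le C\log n$. With $Y=\sup_{t\le T^*}Z$, integration gives
$$Z^2+\bar t\|\eta\|_n^2\le C\log n\,\big(N^2+NY+n^{-\omega/2}Y^2\big)\qquad(t\le T^*).$$
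Taking the supremum shows that $Y\lesssim1$. In particular $Y<n^{\epsilon_0}$, so $T^*=T$. It also follows that $\|\eta\|_n^2\lesssim1/\bar t$. By (8),
$$\|F_t-F^*\|_{L^2}^2+\|V_t-V^0_t\|_{L^2}^2\lesssim\lambda+1/\bar t.\tag{9}$$
Finally, $\tau\,\mathrm{KL}(\pi_F\|\pi^*)=-q\le|D|^2/(2\tau)$ at each prompt, because $\nabla_v^2\Lambda\preceq I/\tau$. This proves the theorem. ∎

### 3.4 Optimality

The *two-response model* has $y\in\{\pm1\}$, $\phi(x,y)=y$, uniform $\pi_{\rm ref}$, uniform $\rho$ and rewards in $\{\pm1\}$.

**Theorem 2.** *Consider the instances of the two-response model that satisfy (A1)–(A4), and let $n$ be large.*

*(i) Suppose each prompt comes with a fixed number $k\ge1$ of independent rated responses. Every algorithm has, on some instance, regret at least $c_kn^{-2\gamma/(2\gamma+d)}$ with probability at least $1/8$.*

*(ii) Suppose $k=1$ and $0<a+b<\gamma d/(2\gamma+d)$. Every algorithm has, on some instance, regret at least*
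$$c\,n^{-4/(2+d/\gamma+d/(a+b))}$$
*with probability at least $1/8$. This is polynomially larger than the rate in (i).*

The proof is in Appendix B. It adapts the pointwise lower bound of Kennedy et al. (2024) to regret and to uniformly distributed prompts.

With two responses, the reward difference has mean $\langle F^*(x),\phi(x,y)-\phi(x,y')\rangle$. Kernel ridge regression on these differences attains the rate in (i) for all $a$ and $b$ (Caponnetto and De Vito, 2007). Hence (2) is exactly the condition under which single trajectories can match pairs up to logarithms. Whenever it holds, DRO trained to zero loss does so.

## 4 Ablations

We now examine the learned value, and what happens when the separate value network is removed. Take $\gamma=s$ in the two-response model. Let $\mu$ be uniform and let the rewards be independent fair signs, so that $\pi^*=\pi_{\rm ref}$ and $V^*=0$. Theorem 1 applies with $\lambda=n^{-2\gamma/(2\gamma+d)}$, and the regret of DRO tends to zero.

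**Shared network.** One way to read a value from the policy network is to train logits $f_{+1},f_{-1}\in\mathcal H_\pi$ and set
$$V=\tau\log\mathbb E_{y\sim\pi_{\rm ref}}e^{f_y/\tau},\qquad \pi(y|x)\propto e^{f_y(x)/\tau}.$$
The DRO residual is then $r_i-f_{y_i}(x_i)$.

**Pairwise loss.** With two independent rated responses per prompt, the value cancels, as in Appendix B of Richemond et al. (2024). The residual is $r_i-r_i'-g_F(x_i,y_i)+g_F(x_i,y_i')$.

**Theorem 3.** *On this instance there is $c>0$ such that, for large $n$, each of the following has probability at least $c$.*

*(a) The value learned by (1) satisfies $\|V_\infty-V^*\|_{L^2}\ge c$.*

*(b) The limit of gradient flow from zero with the shared network has regret at least $c$.*

*(c) The limit of gradient flow from zero on the pairwise loss has regret at least $c$.*

The proof is in Appendix C. Part (a) shows that value accuracy is not what makes DRO work here. The value network absorbs the reward noise, which keeps that noise out of the policy. In (b) and (c) the policy must fit the noise itself. These two parts concern unregularised training to convergence, and do not apply to early stopping.

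## 5 Related work

**Objectives with a learned normaliser.** DRO is closely related to trajectory balance (Malkin et al., 2022). Xu et al. (2026) study the effect of approximating the log-partition function, and Cao et al. (2026) study shifted baselines in off-policy updates. Zhao et al. (2025) prove fast rates for offline KL-regularised learning with a reward class of bounded entropy. To our knowledge, no earlier guarantee covers joint training of a policy and a value network that interpolates the data.

**Interpolation.** Rakhlin and Zhai (2019), Buchholz (2022) and Haas et al. (2023) show that Sobolev kernel interpolation is inconsistent in fixed dimension. Appendix C uses a variant of their argument. Interpolation can be made consistent by adding a spike to the kernel (Haas et al., 2023), and a free variable for each example acts as a ridge penalty (Hu et al., 2020). Our value network plays a similar role with an ordinary, fixed kernel. It also removes the confounding by the prompt, which per-example variables do not do. The energy in Section 3.3 modifies a classical Lyapunov function for convex gradient flow (see Su et al., 2016), by measuring it against a reference path that itself overfits.

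**Heterogeneous treatment effects.** With two responses, estimating $F^*$ amounts to estimating a conditional treatment effect. The threshold (2) comes from that literature (Kennedy, 2023; Kennedy et al., 2024), where it is reached by purpose-built local polynomial estimators with sample splitting. Kim (2026) gives a kernel method that needs no propensity model. Gilbert et al. (2024) prove consistency of kernel-weighted least squares for a finite-dimensional effect, using a positive nugget. Kato and Imaizumi (2022) and Shen et al. (2023) study treatment effects under linear interpolation. Theorem 1 reaches the threshold for a function-valued target by unregularised, non-convex training.

## 6 Conclusion and limitations

In the kernel regime, with a suitably faster value network, DRO trained to zero loss learns as well from single trajectories as any method can from pairs, up to logarithms. It does so throughout the range of smoothness where this is possible.

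The result concerns gradient flow at infinite width and a sequence-level tilt of the reference policy. It does not cover feature learning, token-level parameterisations, adaptive optimisers or repeated prompts, all of which occur in the original experiments. The constants depend on the dimension, and the optimal ratio depends on $d$, $s$ and $\gamma$. We have not shown that equal learning rates fail. Below the threshold, our upper and lower bounds do not match.

# Appendices

## A Mathematical proofs

### A.1 Standard tools

**(T1) Local embeddings.** Let $\sigma>d/2$, and partition $\Omega$ into cubes $Q$ of side comparable to $\epsilon\le1$. Then
$$\sum_Q\sup_Q|f|^2\le C\epsilon^{-d}\big(\|f\|_{L^2}^2+\epsilon^{2\sigma}\|f\|_{H^\sigma}^2\big),$$
$$\sum_Q\inf_{\deg P<\sigma}\ \sup_Q|f-P|^2\le C\epsilon^{2\sigma-d}\|f\|_{H^\sigma}^2,$$
where $P$ is a polynomial. These are the Sobolev embedding and the Bramble–Hilbert lemma (Dupont and Scott, 1980), rescaled and summed. In particular, $\sup|G|^2\le C\ell^{-d}\|G\|_\lambda^2$. Interpolation between $L^2$ and $H^\gamma$ also gives $\|G\|_{H^s}\le C\ell^{-s}\|G\|_\lambda$.

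**(T2) Bumps.** Functions with disjoint supports satisfy $\|\sum_jf_j\|_{H^\sigma}^2\le C\sum_j\|f_j\|_{H^\sigma}^2$. Indeed, at most two terms contribute to any difference in the Slobodeckij seminorm. A fixed smooth bump rescaled to width $\epsilon$ has squared norm at most $C\epsilon^{d-2\sigma}$.

**(T3) Smoothing.** Let $\|f\|_{C^a}\le M$ with $0\le a<s$, and let $\epsilon\le1$. There is $f_\epsilon$ such that, for all $G\in H^s$,
$$\|f-f_\epsilon\|_\infty\le C\epsilon^a,\qquad \|f_\epsilon G\|_{H^s}\le C\big(\|G\|_{H^s}+\epsilon^{a-s}\|G\|_{L^2}\big).$$
For $a=0$, take $f_\epsilon=0$. Otherwise, extend $f$ to $\mathbb R^d$ and smoothly remove the frequencies above $1/\epsilon$. With $\mathcal J=(I-\nabla^2)^{s/2}$, Bernstein's inequality gives $\|\mathcal Jf_\epsilon\|_\infty\le C\epsilon^{a-s}$. Extend $G$ by Stein's operator and apply the Kato–Ponce inequality (Grafakos and Oh, 2014):
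$$\|\mathcal J(f_\epsilon G)\|_{L^2}\le C\big(\|\mathcal Jf_\epsilon\|_\infty\|G\|_{L^2}+\|f_\epsilon\|_\infty\|\mathcal JG\|_{L^2}\big).$$

**(T4) Products and compositions.** For $\gamma>d/2$, the space $H^\gamma(\Omega)$ is a Banach algebra. If $\Theta(x,v)$ is smooth, with derivatives bounded polynomially in $|v|$, then $\|\Theta(\cdot,F)\|_{H^\gamma}\le C(1+\|F\|_{H^\gamma})^C$ (Runst and Sickel, 1996, Chapters 4–5).

**(T5) Concentration in Hilbert space.** Let $X_i$ be i.i.d. with $\|X_i\|^2\le R$ and $\|\mathbb EX_1\otimes X_1\|\le1$. Then
$$\Big\|\frac1n\sum_iX_i\otimes X_i-\mathbb EX_1\otimes X_1\Big\|\le\frac12$$
except with probability $4n^2e^{-cn/R}$ (Oliveira, 2010). If instead the $X_i$ are independent and centred, with $\|X_i\|\le c_i$, then $\Pr(\|\sum_iX_i\|\ge u)\le2\exp(-u^2/(2\sum_ic_i^2))$ (Pinelis, 1994).

**Nearest neighbours.** Let $\nu=2s-d\in(0,d/2]$, and let $d_i$ be the distance from $x_i$ to the nearest other prompt. The minimum-norm interpolant of a vector $u$ has squared norm $u^\top K^{-1}u$. Compare it with a sum of bumps of radii $d_i/3$. By (T2),
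$$u^\top K^{-1}u\le C\sum_iu_i^2\,d_i^{-\nu}.\tag{10}$$
Given the $i$th triplet, $\Pr(d_i\le z)\le Cnz^d$. Under the same conditioning, therefore,
$$\mathbb E\,d_i^{-\nu}\le Ch^{-\nu},\qquad \mathbb E\max(d_i,n^{-2})^{-2\nu}\lesssim h^{-2\nu}.\tag{11}$$

### A.2 Proof of Lemma 1

Put $h_1=h(\log n)^{2/d}$. For a pair $(F,U)$, write $f=\langle F,\phi\rangle+U$ and
$$|||(F,U)|||^2=\mathbb Ef^2+\lambda\|F\|_\pi^2+h_1^{2s}\|U\|_V^2 .$$
By (A3), $\mathbb Ef^2\ge\mathbb E\,\mathrm{Var}(f|x)\ge c\|F\|_{L^2}^2$. The triangle inequality then gives $\|U\|_{L^2}^2\le C\,\mathbb Ef^2$.

By (T1), evaluation of $f$ at a point has squared norm at most $C(\ell^{-d}+h_1^{-d})\le Cn/\log^2n$. The first part of (T5) gives, except with probability $4n^2e^{-c\log^2n}$,
$$\big|\|f\|_n^2-\mathbb Ef^2\big|\le\tfrac12|||(F,U)|||^2\qquad\text{for all }(F,U).$$
This proves (4). The same argument for each coordinate of $F$ gives $\|F\|_n\lesssim\|F\|_\lambda$.

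Let $\mathcal G$ be the event that these bounds hold and that, in addition:

- (4) holds with any one observation deleted;
- each cube of a grid of side comparable to $h_1$ contains between $2$ and $C\log^2n$ prompts;
- $\min_id_i\ge n^{-2}$.

Union bounds and Chernoff's inequality give $\Pr(\mathcal G)\ge1-O(n^{-2})$. On $\mathcal G$, (10) gives $K\succeq cn^{-d}I$, so $B\succeq n^{-d-1}I$ because $\kappa\ge n^\omega$. Finally, $\operatorname{tr}K\le n$ gives $B\preceq\kappa I$. ∎

### A.3 Proof of Lemma 2

By symmetry it suffices to bound the last coordinate of $K^{-1}u$. Let $\hat u$ be the minimum-norm interpolant of $u_1,\dots,u_{n-1}$. Put $z=u-v$ and $f=\hat u-v$. The leave-one-out formula reads
$$(K^{-1}u)_n=(K^{-1})_{nn}\big(u_n-\hat u(x_n)\big)=(K^{-1})_{nn}\big(z_n-f(x_n)\big),$$
and $(K^{-1})_{nn}\le Cd_n^{-\nu}$ by (10). By (11), the term $z_n$ contributes $\lesssim h^{-2\nu}\mathbb Ez^2$ to $\mathbb E[1_{\mathcal G}(K^{-1}u)_n^2]$.

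The function $f$ is independent of $x_n$, and $f(x_j)=z_j$ for $j<n$. It is the interpolant of $z$ minus an orthogonal projection of $v$. So (10) and (11), applied to $n-1$ points, give
$$\mathbb E\|f\|_V^2\le2\|v\|_V^2+Ch^{-2s}\,\mathbb Ez^2.\tag{12}$$

Let $\bar d(x)$ be the larger of $n^{-2}$ and the distance from $x$ to $\{x_j\}_{j<n}$. Let $\mathcal G'\supseteq\mathcal G$ be the event that these $n-1$ observations satisfy (4) and place between $1$ and $C\log^2n$ prompts in each grid cube. This event does not involve $x_n$.

On $\mathcal G'$, the nearest prompt to any point of a cube $Q$ is one of $O(\log^2n)$ prompts within distance $Ch_1$ of $Q$. Since $2\nu\le d$, it follows that $\int_Q\bar d^{-2\nu}\lesssim h^{d-2\nu}$. Using (T1), and then (4) with $F=0$,
$$\int_\Omega f^2\,\bar d^{-2\nu}\,d\rho\lesssim h^{d-2\nu}\sum_Q\sup_Qf^2\lesssim h^{-2\nu}\Big(\frac1n\sum_{j<n}z_j^2+h^{2s}\|f\|_V^2\Big).$$
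Taking expectations and using (12) gives
$$\mathbb E\big[1_{\mathcal G}\|K^{-1}u\|_n^2\big]\lesssim h^{-2\nu}\big(\mathbb Ez^2+h^{2s}\|v\|_V^2\big).$$
The lemma follows because $B^{-1}=(n/\kappa)K^{-1}$ and $nh^{-\nu}/\kappa=1/\lambda$. ∎

### A.4 Proof of Lemma 3

**Spectral bounds.** Let $S_t=e^{-tB/4}$. Since $B\preceq\kappa I$, we can write $P_t=S_tQ_tS_t$ with $\|Q_t\|\le2$. For $U\in\mathcal H_V$ we have $\langle U,B^{-1}U\rangle_n\le\|U\|_V^2/\kappa$. The spectral theorem therefore gives, for such $U$ and any vector $u$,
$$\|S_tU\|_n\le\frac{C\|U\|_V}{\sqrt{\kappa\bar t}},\qquad \|S_tu\|_n\le\min\Big\{\|u\|_n,\ \frac{C\|B^{-1}u\|_n}{\bar t}\Big\}.\tag{13}$$

Let $(\psi_j)$ be an orthonormal basis of $(\mathcal H_\pi^p,\|\cdot\|_\lambda)$, and put $u_j=\langle\psi_j,\phi\rangle$. By (T1), $\sum_j|\psi_j(x)|^2\le C\ell^{-d}$ for every $x$.

Apply Lemma 2 to $w$ and to each $u_j$ with $v=0$. Apply it also to $V^*$, with $v=V^*_h$ from (T3). By Markov's inequality, with probability at least $1-1/(2\log n)$, the event $\mathcal G$ holds and
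$$\|B^{-1}w\|_n\lesssim\frac1\lambda,\qquad \sum_j\|B^{-1}u_j\|_n^2\lesssim\frac{\ell^{-d}}{\lambda^2},\qquad \|B^{-1}V^*\|_n\lesssim\frac{h^b}\lambda.$$

Set $\epsilon=h\max\{1,(\lambda\bar t)^{-1/(2s)}\}$. Then $\epsilon\le1$ and $(\kappa\bar t)^{-1/2}\le\epsilon^s$. From (13),
$$\|S_tw\|_n\lesssim\frac1{1+\lambda\bar t},\qquad \sum_j\|S_tu_j\|_n^2\lesssim\frac{\ell^{-d}}{(1+\lambda\bar t)^2},\qquad \|S_tV^*\|_n\lesssim\frac{\epsilon^b}{1+\lambda\bar t}.\tag{14}$$
For the last bound when $\lambda\bar t\le1$, write $V^*=(V^*-V^*_\epsilon)+V^*_\epsilon$ and use (T3) with $G=1$.

**Functions of the prompt.** By (T1), (13), (14) and (3),
$$|\langle G,P_tw\rangle_n|\le2\|S_tG\|_n\|S_tw\|_n\lesssim\frac{\ell^{-s}\|G\|_\lambda}{\sqrt{\kappa\bar t}\,(1+\lambda\bar t)}\le n^{-\omega/2}\,\Gamma\,\|G\|_\lambda .$$
This is the second claim. For the first, take $\|F\|_\lambda\le1$ and split $\langle\langle F,\phi\rangle,P_tw\rangle_n$ as
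$$\langle\langle F,\phi\rangle,P_t\xi\rangle_n+\langle\langle F,\phi-m\rangle,P_tV^*\rangle_n+\langle\langle F,m\rangle,P_tV^*\rangle_n .$$

**The two centred terms.** The supremum over $F$ of the first term is the $\ell^2$ norm of $n^{-1}\sum_i\xi_i\,((P_tu_j)_i)_j$. Given the prompts and responses, the summands are independent and centred. By (T5), this norm is $\lesssim(n^{-1}\sum_j\|P_tu_j\|_n^2)^{1/2}$.

Given only the prompts, the second term has the same form. Its summands are $n^{-1}(P_tV^*)_i\,(\langle\psi_j(x_i),\phi(x_i,y_i)-m(x_i)\rangle)_j$, so its supremum is $\lesssim(\ell^{-d}/n)^{1/2}\|P_tV^*\|_n$.

For each $t$, these bounds fail with probability at most $n^{-C'}$, where $C'$ is as large as we wish. By (14) and (3), both terms are $\lesssim\sqrt\lambda/(1+\lambda\bar t)\le\Gamma$. Both suprema are $n^C$-Lipschitz in $t$, and $\Gamma\ge n^{-C}$ on $[0,T]$. A union bound over a grid of polynomial size therefore covers all $t\le T$.

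**The confounding term.** Write $m=(m-m_\epsilon)+m_\epsilon$. By (T3), (13) and Lemma 1,
$$\|S_t\langle F,m\rangle\|_n\le C\epsilon^a\|F\|_n+C\epsilon^s\big(\|F\|_{H^s}+\epsilon^{a-s}\|F\|_{L^2}\big)\lesssim\epsilon^a+(\epsilon/\ell)^s .$$
With (14), the third term is $\lesssim(\epsilon^{a+b}+(\epsilon/\ell)^s)/(1+\lambda\bar t)$.

By (3), both $h^{a+b}$ and $(h/\ell)^s$ are at most $\sqrt\lambda$. Since $a+b<s$, the numerator is at most $2\sqrt\lambda\max\{1,(\lambda\bar t)^{-1/2}\}$. The third term is therefore $\lesssim\Gamma$. ∎

## B Lower bounds

**Reduction to testing.** Partition $\Omega$ into cubes $Q_j$ of side $\ell$, which is now a free parameter. Let $\chi_j$ be a rescaled copy of a fixed nonzero smooth bump, supported in $Q_j$, with values in $[0,1]$. In both parts we take
$$F^*=c_1\ell^\gamma\sum_j\theta_j\chi_j^2,\qquad \theta_j\in\{\pm1\},$$
for a small constant $c_1$. By (T2), $\|F^*\|_\pi\le M$.

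The two possible optimal policies on $Q_j$ are at squared $L^2(Q_j)$ distance at least $c\ell^{2\gamma+d}$. Given an output policy, guess $\theta_j$ by choosing the nearer one. By Pinsker's inequality, each wrong guess contributes at least $c\ell^{2\gamma+d}$ to the regret.

Draw the $\theta_j$ uniformly. Suppose that flipping one of them changes the law of the data by at most $1/2$ in total variation. Then the expected fraction of wrong guesses is at least $1/4$, so the fraction is at least $1/8$ with probability at least $1/8$. On that event the regret is at least $c\ell^{2\gamma}$. It remains to choose $\ell$.

**Part (i).** Take $m=0$ and $V^*=0$. Flipping $\theta_j$ changes the mean reward by at most $2c_1\ell^\gamma$, and only on $Q_j$. The squared Hellinger distance is at most $Cknc_1^2\ell^{2\gamma+d}$. Choose $\ell\asymp n^{-1/(2\gamma+d)}$ and $c_1$ small.

**Part (ii).** Define $\epsilon\le\ell$ by $\epsilon^{a+b}=\ell^\gamma$. Take a smooth $\psi$ supported in $[-1,1]^d$ with $\sum_{u\in\mathbb Z^d}\psi(x-u)^2=1$. With independent fair signs $\sigma_{j,u}$, let
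$$\zeta_j(x)=\sum_u\sigma_{j,u}\,\psi(x/\epsilon-u),$$
so that $\mathbb E\zeta_j=0$ and $\mathbb E\zeta_j^2=1$. Put $z_1=\sqrt{c_1}\,\epsilon^a$ and $z_2=\sqrt{c_1}\,\epsilon^b$. On $Q_j$, set
$$m=-\theta_jz_1\chi_j\zeta_j,\qquad \beta=z_2\chi_j\zeta_j,\qquad r(x,y)=\beta+yF^*,$$
and $\mu(y|x)=(1+ym)/2$. Here $F^*=\theta_jz_1z_2\chi_j^2$ and $V^*=\beta+\tau\log\cosh(F^*/\tau)$. Since $b<\gamma$ and $\epsilon\le\ell$, assumptions (A1)–(A4) hold for all signs when $c_1$ is small.

Given $x$, the density of a response $y$ and a reward $r'$, relative to the uniform law, is
$$(1+ym)\big(1+r'(\beta+yF^*)\big)=1+ym+r'(\beta+mF^*)+r'y\,(F^*+m\beta).$$
Its average over $\sigma$ equals $1$. A single observation therefore says nothing about $\theta_j$.

Condition on the prompts, and join two prompts of $Q_j$ when their $\ell^\infty$ distance is at most $2\epsilon$. After averaging over $\sigma$, different connected components are independent. Shen et al. (2020) use a similar decomposition.

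A component of size $k$ has density $P(\theta_jz_1,z_2)\ge4^{-k}$. Here $P$ is a polynomial whose coefficients have absolute sum at most $C^k$. The symmetry $\sigma\to-\sigma$ gives $P(-z_1,-z_2)=P(z_1,z_2)$. Hence every monomial that is odd in $z_1$ is divisible by $z_1z_2$. The component therefore contributes at most $C^k(z_1z_2)^2$ to the squared Hellinger distance, and it contributes nothing when $k=1$.

Counting spanning trees, the expected number of components of size $k$ is at most
$$\binom nk k^{k-2}\,\ell^d(4\epsilon)^{d(k-1)}\le n\ell^d\,C^k(n\epsilon^d)^{k-1}.$$
If $n\epsilon^d\to0$, summing over $k\ge2$ bounds the squared Hellinger distance by
$$Cn^2\ell^d\epsilon^d(z_1z_2)^2=Cc_1^2\,n^2\,\ell^{\,2\gamma+d+\gamma d/(a+b)} .$$
Choose $\ell$ so that $n^2\ell^{\,2\gamma+d+\gamma d/(a+b)}\asymp1$, and take $c_1$ small. Since $\gamma d/(a+b)>2\gamma+d$, we do have $n\epsilon^d\to0$. The resulting $\ell^{2\gamma}$ is the stated rate. ∎

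## C Proof of Theorem 3

**Interpolants are large on a set of constant measure.** Let $f$ be the minimum-norm interpolant, in a space equivalent to $H^s$, of values in $[-1,1]$ at a subset of the prompts. Suppose that at least $n/5$ of these values have modulus one, with probability tending to one. We claim that, with probability at least $3/4$, $|f|\ge c$ on a set of measure at least $c$.

By (10), (11) and Markov's inequality, $\|f\|_{H^s}^2\le Ch^{-2s}$ with probability at least $0.9$. For small $c_0$, at most $n/10$ prompts have $d_i<c_0h$, again with probability at least $0.9$. So with probability at least $3/4$, the norm bound holds and $|f|=1$ at $n/10$ prompts that are $c_0h$-separated.

Partition $\Omega$ into cubes of side comparable to $\vartheta h$. Take the constant $\vartheta$ small enough that these prompts lie in distinct cubes. By (T1), there are polynomials $P_Q$ of degree less than $s$ with
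$$\sum_Q\sup_Q|f-P_Q|^2\le C\vartheta^\nu n .$$
By compactness, there is $c_2\in(0,1/4)$ such that any such polynomial with $\sup_Q|P|\ge1/2$ has $|P|\ge2c_2$ on half of $Q$.

For small $\vartheta$, at least $n/20$ of the occupied cubes satisfy $\sup_Q|f-P_Q|\le c_2$. On half of each of them, $|f|\ge c_2$. These halves have total measure at least $c\vartheta^d$, which proves the claim.

**Part (a).** Here $w_i=r_i$, so $V^0_\infty$ is the minimum-norm interpolant of $n$ signs, and the claim applies to it. By (9) and Step 1, $\|V_\infty-V^0_\infty\|_{L^2}\lesssim\sqrt\lambda$, which tends to zero faster than any power of $1/\log n$.

**Part (b).** The flow is linear, and $f_{+1}$ and $f_{-1}$ converge to the minimum-norm interpolants of their own subsamples. The claim applies to $f_{+1}$. The learned policy is $\pi_F$ with $F=(f_{+1}-f_{-1})/2$.

Negating the rewards of the response $-1$ preserves the law of the data and negates $f_{-1}$. Since
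$$\max\big(|f_{+1}-f_{-1}|,\ |f_{+1}+f_{-1}|\big)\ge|f_{+1}|,$$
the set where $|F|\ge c/2$ has expected measure bounded below. Its measure is at most one, so it is also bounded below with constant probability. On this set $\mathrm{KL}(\pi_F\|\pi_{\rm ref})$ exceeds a positive constant, which gives (b).

**Part (c).** The residual is $r_i-r_i'-F(x_i)(y_i-y_i')$. The flow converges to the minimum-norm interpolant of $(r_i-r_i')/(y_i-y_i')$ at the prompts with $y_i\ne y_i'$. Each prompt gives a value of modulus one independently with probability $1/4$. The claim applies to $F$, and the regret is bounded below as in (b). ∎
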